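\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\xx}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\eps}{\bm\varepsilon}
\newcommand{\I}{\bm I}
\newcommand{\M}{\bm M}
\newcommand{\RRR}{\bm R}
\newcommand{\SSS}{\bm S}
\newcommand{\T}{\bm T}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Efree}{E_{\mathrm{free}}}
\newcommand{\Efix}{E_{\mathrm{fix}}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
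\DeclareMathOperator{\Eig}{Eig}
\DeclareMathOperator{\trace}{trace}

\title{Expressivity and Best Risks of Unrolled Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brauer, Breustedt, de Wolff and Lorenz determined which linear denoisers arise from unrolling gradient descent on a quadratic variational model, and how small their risk can be. We give a short, self-contained proof of these results. An integral over the stepsize explains why even and odd numbers of iterations behave differently. A telescoping sum replaces the induction behind the spectral bound. One convex combination gives the best risks for both parities, both data models and the bilevel approach. We also correct the statement of the expressivity theorem, in which two cases are interchanged. As a byproduct, with a learned stepsize any odd number $N\geq3$ of iterations attains or approaches the best linear risk, even if the regularizer has a single row.
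\end{abstract}

\section{Introduction}

A variational method recovers a signal $\y$ from a noisy observation $\xx$ by minimizing an energy that consists of a data fit and a regularizer. When examples of clean signals are available, the regularizer can be learned. A basic instance is the denoising problem
\begin{equation}\label{eq:lower}
  \min_{\z\in\R^n}\ \tfrac12\norm{\z-\xx}_2^2+\tfrac12\norm{\RRR\z}_2^2
\end{equation}
with a trainable matrix $\RRR\in\R^{k\times n}$. Bilevel learning selects $\RRR$ such that the exact solution of \eqref{eq:lower} is close to $\y$ on average.

\subsection{Algorithm unrolling}

Unrolling trains the output of $N$ steps of a solver in place of the exact solution. It was used for sparse coding in \cite{gregor2010}, and \cite{monga2021} surveys its applications.

The paper \cite{brauer2024} compares the two approaches for \eqref{eq:lower}, with gradient descent as the solver. Its central result, Theorem~3.2, describes all estimators that unrolling can produce. Theorems~4.7 and~4.8 derive their best risks for two data models, and Theorems~3.1, 4.4 and~4.5 are the bilevel counterparts. (Numbers and statements refer to the arXiv version.) We know of no other proof of the unrolling theorems.

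Two further lines of work are related. The paper \cite{hendrickson2021} studies the polynomial $1+x+\dots+x^{2m}$, which governs odd $N$. It proves convexity with Descartes' rule of signs and places the minimal value in $[\frac12,\frac34]$. The papers \cite{alberti2021,banert2025} find optimal quadratic regularizers for general linear inverse problems when the lower-level problem is solved exactly.

\subsection{Contribution}

We prove the six theorems just listed, with the same constants and without using any result of \cite{brauer2024}. The work is done by three identities:
\begin{itemize}
\item Identity \eqref{eq:integral} writes the scalar function behind unrolling as an integral of $(N-1)$-th powers of affine functions. So it is monotone for even $N$ and convex for odd $N$.
\item Identity \eqref{eq:squares} expresses it, for odd $N$, through squares of numbers whose sum is one. The lower bound on the spectrum is then the Cauchy--Schwarz inequality.
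\item Identity \eqref{eq:average} writes the risk as a convex combination of sums of parabolas. All best risks can be read off from it.
\end{itemize}
As printed, \cite[Theorem~3.2]{brauer2024} needs two repairs: its two cases for odd $N$ must be exchanged, and $N=1$ must be treated separately. We prove the repaired statement and give counterexamples to the printed one in Remark~\ref{rem:correction}. Section~\ref{sec:discussion} says which ideas are taken from earlier work.

\subsection{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:expressivity} proves the expressivity theorems and Section~\ref{sec:risks} the risk formulas. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} compare the proofs and conclude. Appendix~\ref{app:stepsize} treats learned stepsizes.

\subsection{Notation}

We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the Euclidean and Frobenius norms, $\preccurlyeq$ and $\prec$ for the semidefinite and definite orders, and $\Eig(\T,t)=\ker(\T-t\I)$. The all-ones vector is $\1\in\R^n$, and $\uu=\1/\sqrt n$. If $\M=\sum_i s_i\vv_i\vv_i^\top$ with an orthonormal basis $(\vv_i)$, then $f(\M)=\sum_i f(s_i)\vv_i\vv_i^\top$. We assume $1\leq k\leq n$, since larger $k$ gives the same matrices $\RRR^\top\RRR$ as $k=n$.

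\section{Model}\label{sec:model}

The setting is that of \cite[Section~2]{brauer2024}.

\subsection{The data model}

The observation is $\xx=\y+\eps$. The noise is independent of $\y$, has mean zero and satisfies $\E\,\eps\eps^\top=\sigma^2\I$ with $\sigma>0$. All we use about the signal is that
\[
  \SSS:=\E\,\y\y^\top=a\,\uu\uu^\top+b\,\I\qquad\text{with } a,b\geq0 .
\]
This covers both models of \cite{brauer2024}:
\begin{enumerate}
\item \textbf{Random constant vectors:} If $\y=\lambda\1$, where $\lambda$ has mean $\mu$ and variance $\theta^2$, then $a=n(\mu^2+\theta^2)$ and $b=0$.
\item \textbf{Random i.i.d.\ vectors:} If $\y$ has i.i.d.\ entries with mean $\mu$ and variance $\theta^2$, then $a=n\mu^2$ and $b=\theta^2$.
\end{enumerate}

\subsection{Lower-level problem}

The objective in \eqref{eq:lower} has gradient $(\I+\RRR^\top\RRR)\z-\xx$, so its minimizer is $(\I+\RRR^\top\RRR)^{-1}\xx$. A gradient step of size $\omega>0$ maps $\z$ to $(\I-\omega(\I+\RRR^\top\RRR))\z+\omega\xx$. Starting at zero, $N$ steps therefore give $f_{N,\omega}(\RRR^\top\RRR)\xx$ with the polynomial
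\begin{equation}\label{eq:filter}
  f_{N,\omega}(s)=\omega\sum_{j=0}^{N-1}\bigl(1-\omega(1+s)\bigr)^j=\frac{1-(1-\omega(1+s))^N}{1+s}.
\end{equation}
The sets of bilevel and unrolling estimators are
\[
  \cA_k=\{(\I+\RRR^\top\RRR)^{-1}\mid\RRR\in\R^{k\times n}\},\qquad
  \cB_{N,k,\omega}=\{f_{N,\omega}(\RRR^\top\RRR)\mid\RRR\in\R^{k\times n}\}.
\]

\subsection{Upper level problem}

The risk of $\T\in\R^{n\times n}$ is $\cE(\T)=\frac12\E\norm{\T\xx-\y}_2^2$. The two summands of $\T\xx-\y=(\T-\I)\y+\T\eps$ are independent and the second has mean zero. Applying $\E\norm{\M\z}_2^2=\trace(\M\,\E[\z\z^\top]\M^\top)$ to each of them gives
\begin{equation}\label{eq:risk}
  \cE(\T)=\tfrac a2\norm{(\T-\I)\uu}_2^2+\tfrac b2\norm{\T-\I}_F^2+\tfrac{\sigma^2}2\norm{\T}_F^2 .
\end{equation}

\section{Expressivity}\label{sec:expressivity}

For $\rho\in J\subseteq\R$ let $\cC_k(J,\rho)$ consist of the symmetric matrices $\T$ with all eigenvalues in $J$ and $\dim\Eig(\T,\rho)\geq n-k$. These are the matrices
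\begin{equation}\label{eq:spectral}
  \T=\sum_{i=1}^n t_i\vv_i\vv_i^\top,\qquad (\vv_i)\text{ orthonormal},\quad t_1,\dots,t_k\in J,\quad t_{k+1}=\dots=t_n=\rho .
\end{equation}

\begin{lemma}\label{lem:spectral}
If $f:[0,\infty)\to\R$ has range $J$, then $\{f(\RRR^\top\RRR)\mid\RRR\in\R^{k\times n}\}=\cC_k(J,f(0))$.
\end{lemma}
\begin{proof}
The matrix $\RRR^\top\RRR$ is positive semidefinite of rank at most $k$, so $f(\RRR^\top\RRR)$ has the form \eqref{eq:spectral} with $\rho=f(0)$. Conversely, given such a $\T$, pick $s_i\geq0$ with $f(s_i)=t_i$ for $i\leq k$. The matrix $\RRR$ with rows $\sqrt{s_i}\,\vv_i^\top$ satisfies $f(\RRR^\top\RRR)=\T$.
\end{proof}

\subsection{Expressivity of bilevel learning}

\begin{theorem}\label{thm:bilevel}
The set $\cA_k$ consists of the symmetric matrices $\T$ with $\dim\Eig(\T,1)\geq n-k$ and $\bm0\prec\T\preccurlyeq\I$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:spectral} to $f(s)=1/(1+s)$, whose range is $(0,1]$.
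\end{proof}

\subsection{Expressivity of unrolling}

One step gives $\cB_{1,k,\omega}=\{\omega\I\}$ by \eqref{eq:filter}. The main theorem covers all other $N$.

\begin{theorem}\label{thm:main}
Let $N\geq2$, $\omega>0$ and $\rho=1-(1-\omega)^N$.
\begin{enumerate}
\item For even $N$,
\[
  \cB_{N,k,\omega}=\{\T\mid\T=\T^\top,\ \dim\Eig(\T,\rho)\geq n-k,\ \T\preccurlyeq\rho\I\}.
\]
\item For odd $N$ there is a constant $c_{N,\omega}>0$ with
\[
  \cB_{N,k,\omega}=\{\T\mid\T=\T^\top,\ \dim\Eig(\T,\rho)\geq n-k,\ c_{N,\omega}\I\preccurlyeq\T\}.
\]
Put $D=((N-1)\omega+1)(1-\omega)^{N-1}$. If $D\geq1$, then $c_{N,\omega}=\rho$. If $D\leq1$, then
\begin{equation}\label{eq:bounds}
  \frac12+\frac1{N+1}\ \leq\ \frac{c_{N,\omega}}{\omega}\ \leq\ \frac{1+1/N}{2-\log(N)/N}
  =\frac12+\frac1N\cdot\frac{1+\log(N)/2}{2-\log(N)/N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The polynomial $f=f_{N,\omega}$ has $f(0)=\rho$ and leading term $\omega^N(-s)^{N-1}$. By Lemma~\ref{lem:spectral} we have to find $J=f([0,\infty))$. Differentiating \eqref{eq:filter} with respect to the stepsize shows that
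\begin{equation}\label{eq:integral}
  f(s)=N\int_0^\omega\bigl(1-\tau(1+s)\bigr)^{N-1}\,d\tau\qquad(s\in\R).
\end{equation}

For even $N$ the integrand is nonincreasing in $s$. Hence $f$ decreases to $-\infty$, and $J=(-\infty,\rho]$.

For $N=2m+1$ the integrand is convex in $s$. Hence $f$ is convex and tends to $+\infty$, and $J=[c_{N,\omega},\infty)$ with $c_{N,\omega}=\min_{s\geq0}f(s)$. By \eqref{eq:filter}, $f'(0)=N\omega(1-\omega)^{N-1}-\rho=D-1$, so
\[
  f(s)\geq f(0)+(D-1)s\qquad(s\in\R).
\]
If $D\geq1$, this gives $c_{N,\omega}=\rho$. If $D\leq1$, it gives $f(s)\geq f(0)$ for $s\leq0$, so that $c_{N,\omega}$ is the minimum of $f$ on all of $\R$.

To bound this minimum, put $x=\omega(1+s)-1$. Then $f(s)=\omega g(x)$ with $g(x)=1-x+x^2-\dots+x^{2m}$, and
\begin{equation}\label{eq:squares}
  2g(x)-1=(1-x)^2+(x-x^2)^2+\dots+(x^{m-1}-x^m)^2+(x^m)^2 .
\end{equation}
The $m+1$ numbers being squared add up to $1$. By Cauchy--Schwarz, the right-hand side is at least $\frac1{m+1}=\frac2{N+1}$. This proves the lower bound in \eqref{eq:bounds}, and $c_{N,\omega}>0$ for every $D$. For the upper bound evaluate $g(x)=(1+x^N)/(1+x)$ at $x=1-\log(N)/N\in(0,1)$, where $x^N\leq e^{-\log N}=1/N$.
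\end{proof}

\begin{remark}\label{rem:correction}
In \cite[Theorem~3.2]{brauer2024}, the bounds \eqref{eq:bounds} are stated for $D\geq1$ and the equality $c_{N,\omega}=\rho$ for $D<1$. Both assertions fail for $N=3$. For $\omega=1$ we have $D=0$ and $f(s)=1-s+s^2$, so $c_{3,1}=\frac34\neq1=\rho$. For $\omega=2$ we have $D=5$ and $f(s)=2+4s+8s^2$, so $c_{3,2}/2=1$ exceeds the upper bound $4/(6-\log3)$. The description for odd $N$ also fails for $N=1$, where there is only one estimator.
\end{remark}

\section{Best risks and estimators}\label{sec:risks}

All results of this section are expressed through
\[
  p(t)=\tfrac a2(1-t)^2,\qquad q(t)=\tfrac b2(1-t)^2+\tfrac{\sigma^2}2t^2,\qquad
  \alpha=\frac{a+b}{a+b+\sigma^2},\qquad\beta=\frac{b}{b+\sigma^2}.
\]
We have $0\leq\beta\leq\alpha<1$. The parabolas $p+q$ and $q$ have their vertices at $\alpha$ and $\beta$, with values $\frac{\sigma^2}2\alpha$ and $\frac{\sigma^2}2\beta$. On the closure of an interval $J$ they are smallest at the points $\hat\alpha$ and $\hat\beta$ of that closure which are nearest to $\alpha$ and $\beta$.

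The next lemma leaves two candidates for the best risk. The direction $\uu$ gets either one of the $k$ free eigenvalues in \eqref{eq:spectral} or the fixed eigenvalue $\rho$.

\begin{lemma}\label{lem:risk}
Let $J$ be an interval, $\rho\in J$, and
\begin{align*}
  \Efree&=(p+q)(\hat\alpha)+(k-1)q(\hat\beta)+(n-k)q(\rho),\\
  \Efix&=p(\rho)+k\,q(\hat\beta)+(n-k)q(\rho).
\end{align*}
The infimum of $\cE$ on $\cC_k(J,\rho)$ is $\Efree$ for $k=n$ and $\min\{\Efree,\Efix\}$ for $k<n$. It is attained if $\hat\alpha,\hat\beta\in J$. If $\sup J=\rho\leq1$, then $\Efix\leq\Efree$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:spectral} into \eqref{eq:risk}. Since the weights $\scp{\vv_j}{\uu}^2$ add up to $1$,
\begin{equation}\label{eq:average}
  \cE(\T)=\sum_{j=1}^n\scp{\vv_j}{\uu}^2\Bigl[p(t_j)+\sum_{i=1}^n q(t_i)\Bigr].
\end{equation}
The bracket is at least $\Efree$ for $j\leq k$ and at least $\Efix$ for $j>k$, which proves the lower bound. The choice $\vv_1=\uu$, $t_1=\hat\alpha$, $t_2=\dots=t_k=\hat\beta$ gives $\Efree$. For $k<n$ the choice $\vv_n=\uu$, $t_1=\dots=t_k=\hat\beta$ gives $\Efix$. If $\hat\alpha$ or $\hat\beta$ is not in $J$, approximate it from within $J$. Finally, $\hat\alpha\leq\rho\leq1$ implies $p(\rho)\leq p(\hat\alpha)$, while $q(\hat\beta)\leq q(\hat\alpha)$ always holds. This gives the last claim.
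\end{proof}

The proof exhibits best estimators, and the proof of Lemma~\ref{lem:spectral} turns them into best matrices $\RRR$.

\subsection{Best bilevel estimators and their risks}

\begin{theorem}\label{thm:risk-bilevel}
We have
\[
  \inf_{\T\in\cA_k}\cE(\T)=\frac{\sigma^2}2\cdot
  \begin{cases}k\beta+n-k,&k<n,\\ (n-1)\beta+\alpha,&k=n.\end{cases}
\]
The infimum is attained if $b>0$. It is not attained if $b=0$ and $n\geq2$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:risk} with $J=(0,1]$ and $\rho=1$. Here $\hat\alpha=\alpha$ and $\hat\beta=\beta$, and both lie in $J$ if $b>0$. If $b=0$, then $\beta=0$ but $q>0$ on $J$. So every bracket in \eqref{eq:average} strictly exceeds $(n-k)q(1)$ when $k<n$, and strictly exceeds $(p+q)(\alpha)$ when $k=n\geq2$.
\end{proof}

For the two data models these are Theorems~4.4 and~4.5 of \cite{brauer2024}. Their claims about attainment tacitly assume $n\geq2$ and $\theta\neq0$, respectively. For $n=1$ and $\alpha>0$ the scalar $\alpha\in\cA_1$ is optimal.

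\subsection{Best unrolling estimators and their risks}

\begin{theorem}\label{thm:risk-unrolling}
Let $N\geq1$, $\omega>0$, $\rho=1-(1-\omega)^N$, and
\[
  (\hat\alpha,\hat\beta)=\begin{cases}
  (\min\{\alpha,\rho\},\ \min\{\beta,\rho\}),&N\text{ even},\\
  (\max\{\alpha,c_{N,\omega}\},\ \max\{\beta,c_{N,\omega}\}),&N\geq3\text{ odd},\\
  (\omega,\omega),&N=1.
  \end{cases}
\]
Then $\cE$ attains its minimum on $\cB_{N,k,\omega}$, and the minimum equals
\[
  \begin{cases}
  p(\rho)+k\,q(\hat\beta)+(n-k)q(\rho),&k<n,\ N\text{ even},\\
  (k-1)q(\hat\beta)+(n-k)q(\rho)+\min\bigl\{(p+q)(\hat\alpha),\ p(\rho)+q(\hat\beta)\bigr\},&k<n,\ N\text{ odd},\\
  (p+q)(\hat\alpha)+(n-1)q(\hat\beta),&k=n.
  \end{cases}
\]
\end{theorem}
\begin{proof}
We know that $\cB_{N,k,\omega}=\cC_k(J,\rho)$, where $J$ is the closed interval $(-\infty,\rho]$, $[c_{N,\omega},\infty)$ or $\{\omega\}$, respectively. For even $N$ we have $\rho\leq1$. Apply Lemma~\ref{lem:risk}.
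\end{proof}

The formulas of \cite{brauer2024}, stated there for $0<\omega<2$ in terms of constants $C_1,C_2,C_3$, follow for $N\geq2$ by substitution:
\begin{enumerate}
\item \textbf{Random constant vectors:} Here $p(t)=\frac{\mu^2+\theta^2}{2}n(1-t)^2$, $q(t)=\frac{\sigma^2}2t^2$, $\alpha=C_1$ and $\beta=0$. Thus $\hat\beta=0$ for even $N$ and $\hat\beta=c_{N,\omega}$ for odd $N$. This is \cite[Theorem~4.7]{brauer2024}.
\item \textbf{Random i.i.d.\ vectors:} Here $p(t)=\frac{\mu^2}{2}n(1-t)^2$, $q(t)=\frac{\theta^2}2(1-t)^2+\frac{\sigma^2}2t^2$, $\alpha=C_2$ and $\beta=C_3$. This is \cite[Theorem~4.8]{brauer2024}. The term $\min\{q(\rho),q(\hat\beta)\}$ that appears there for even $N$ equals $q(\hat\beta)$, because $\rho\in J$.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

Several ingredients are inherited. Viewing a regularization method as a scalar function of a matrix is standard \cite{engl1996}. The reduction in Lemma~\ref{lem:spectral}, the evaluation point for the upper bound in \eqref{eq:bounds}, and the idea of making $\uu$ an eigenvector all come from \cite{brauer2024}. Formula \eqref{eq:integral} is an instance of the classical integral form of a divided difference. Splitting $g$ into squares of consecutive differences is a familiar elementary way to see that $g\geq\frac12$. We add the observation that the differences telescope, which yields exactly the constant of \cite{brauer2024}.

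The proof becomes simpler in three places. First, \cite{brauer2024} states without proof that $f_{N,\omega}$ is monotone for even $N$ and has a single local minimum for odd $N$. The latter can be taken from \cite{hendrickson2021}, where it rests on computing two derivatives and counting sign changes. Formula \eqref{eq:integral} settles both parities by inspection.

Second, the lower bound in \eqref{eq:bounds} is obtained in \cite{brauer2024} by an induction over odd $N$, with a discriminant condition at each step and a nonlinear recursion for the constants. It is interpreted there as a decomposition into nonnegative circuit polynomials. Formula \eqref{eq:squares} replaces the induction, and the constant comes from counting the squares.

Third, the four risk theorems are proved there one at a time, using an auxiliary linear program. The proofs branch on whether $k=n$ and, for unrolling, on the parity of $N$ and the eigenvalue assigned to $\uu$. This makes sixteen cases, several with a side condition for when they occur. In \eqref{eq:average} each bracket is bounded separately and both bounds are realized, so no side conditions arise. The method enters only through $(J,\rho)$ and the data model only through $(a,b)$.

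\section{Conclusion and outlook}\label{sec:conclusion}

In this model the effect of parity comes down to the fact that odd powers are monotone and even powers are convex. Lemmas~\ref{lem:spectral} and~\ref{lem:risk} do not refer to gradient descent. They apply to every method whose output is $f(\RRR^\top\RRR)\xx$ for a fixed continuous $f$, such as gradient methods with prescribed variable stepsizes or momentum. For those methods it only remains to find the range of $f$.

\appendix

\section{Optimized $\omega$ for unrolling}\label{app:stepsize}

The best stepsize is computed in \cite[Appendix~A]{brauer2024} for even $N$. Odd $N$ is treated only numerically, since $c_{N,\omega}$ is not explicit. It turns out that this constant is not needed.

The risk \eqref{eq:risk} is convex with gradient $(\T-\I)\SSS+\sigma^2\T$. Its minimizer over all matrices is therefore the well-known best linear estimator
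\[
  \T^*=\SSS(\SSS+\sigma^2\I)^{-1}=\beta\I+(\alpha-\beta)\uu\uu^\top,\qquad
  \cE(\T^*)=\tfrac{\sigma^2}2\bigl((n-1)\beta+\alpha\bigr).
\]

\begin{corollary}\label{cor:stepsize}
Let $\cB_{N,k}=\bigcup_{0<\omega<2}\cB_{N,k,\omega}$.
\begin{enumerate}
\item The set $\cB_{N,k}$ is the same for all even $N$ and contains $\cA_k$.
\item For all odd $N\geq3$ and all $k\geq1$, the infimum of $\cE$ on $\cB_{N,k}$ is $\cE(\T^*)$. If $b>0$, it is attained with $\omega=1-(1-\beta)^{1/N}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For even $N$ the set in Theorem~\ref{thm:main} depends on $(N,\omega)$ only through $\rho$, which runs through $(0,1]$. For $\rho=1$ it contains $\cA_k$.

For odd $N$ and $\rho\in(0,1)$ take $\omega=1-(1-\rho)^{1/N}$. Since $c_{N,\omega}\leq\rho$ and $\alpha\geq\beta$, Theorem~\ref{thm:main} gives $\rho\I+(\alpha-\beta)\uu\uu^\top\in\cB_{N,k,\omega}$. Choose $\rho=\beta$ if $b>0$, and let $\rho\to0$ otherwise.
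\end{proof}

That the choice of an even $N$ does not matter was already noted in \cite{brauer2024}. The second part proves the independence of $k$ and $N$ observed numerically in \cite[Appendix~A]{brauer2024}. It also shows that the dependence on $k$ reported for one parameter choice with odd $N$ in \cite[Section~5.1]{brauer2024} is not a property of the exact optimum.

\end{document}
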